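\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oL}{\bar{\mathcal{L}}}
\newcommand{\sa}{\sigma_a}
\newcommand{\sis}{\sigma_s}
\newcommand{\st}{\sigma_t}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
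\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cheb}{Cheb}
\DeclareMathOperator{\diam}{diam}

\title{On an angular multilevel preconditioner for even-parity\\ radiative transfer that is robust in all optical parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear systems of the mixed finite element method for anisotropic radiative transfer in which the even part of the intensity is piecewise constant on a uniformly refined triangulation of the two-dimensional sphere. We construct a multilevel preconditioner in angle and prove that the resulting condition number is bounded by an absolute constant. The bound holds for all bounded measurable cross sections with positive total attenuation, all nonnegative phase functions, all polyhedral Lipschitz domains and all simplicial spatial meshes. Work is counted in solves of scalar anisotropic diffusion problems, of which the problem without scattering needs $n_S$, one per angular unknown. For Henyey--Greenstein scattering with anisotropy factor $g$, the preconditioner needs $O(n_S)$ solves if the angular mesh size is $O(1-g)$, and otherwise at most the square root of a logarithm is lost. After adding bubble functions to the odd space, $O(n_S)$ solves suffice for every $g$, and $n_S^{1+o(1)}$ solves suffice for every phase function. The proof rests on a two-level splitting that holds at each point in space. Its constant grows with the coarsening ratio, but slowly enough to be compensated by repeated visits to the coarse levels.
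\end{abstract}

\noindent\textbf{Key words.} anisotropic radiative transfer, angular multigrid, algebraic multilevel iteration, high contrast, forward-peaked scattering

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65N22, 65N30, 65N55

\section{Introduction}
The intensity $u=u(s,r)$ of monochromatic radiation in a scattering medium depends on the position $r$ in a bounded domain $R\subset\RR^d$, $d\le3$, and on the direction $s$ in the unit sphere $S\subset\RR^3$. It obeys
\begin{equation}\label{eq:rte}
s\cdot\nabla_r u(s,r)+\st(r)u(s,r)=\sis(r)\int_S k(r,s\cdot s')u(s',r)\,ds'+q(s,r),
\end{equation}
and it is prescribed on $\partial R$ for $s\cdot\bn<0$, where $\bn$ is the outer normal. The total attenuation $\st=\sa+\sis$ is the sum of the absorption and scattering cross sections. The standard model for the phase function $k$ is the Henyey--Greenstein kernel
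\begin{equation}\label{eq:HG}
k(r,x)=\frac1{4\pi}\,\frac{1-g^2}{(1-2gx+g^2)^{3/2}},\qquad g=g(r)\in(-1,1).
\end{equation}

If $\sis=0$, different directions do not interact. Scattering couples them, and three effects then slow down iterative solvers: a scattering ratio $c=\|\sis/\st\|_\infty$ close to one, an anisotropy factor $g$ close to one, and a large contrast in $\st$. We ask whether a discretization of \eqref{eq:rte} can be solved for a fixed multiple of the cost of the problem without scattering, even when all three effects are present.

\subsection{Related work}
The classical remedy for $c\approx1$ is diffusion synthetic acceleration (DSA), see \cite{AL}. Palii and Schlottbom \cite{PS} formulated it as a subspace correction for the mixed method of \cite{ES}. D\"olz, Palii and Schlottbom \cite{DPS}, whose paper is our starting point, treated anisotropic scattering by corrections with spherical harmonics of degree at most $N$. They proved the contraction rate $c$. The rates they observed are much better, but for fixed $N$ they deteriorate as $g$ increases. The rate $c$ is also what is proved for the residual minimization in \cite{BS}.

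Bounds that are uniform in $c$ have recently been obtained for isotropic scattering. Schlottbom proved the rate $0.2247c$ for DSA in heterogeneous slabs \cite{S1} and in convex domains with constant $\st$ \cite{S2}. In the latter setting he also proved the rate $O(1/N)$ for the corrections of \cite{DPS}. His bound for variable $\st$ in several dimensions tends to $c$ as the contrast grows. For discontinuous Galerkin schemes with optically thick cells, see \cite{CEMP}. In several dimensions DSA does degrade with the contrast \cite{WWM}, and Azmy \cite{Az} showed that a class of diffusive preconditioners cannot be unconditionally robust. A variant for heterogeneous media is proposed in \cite{SHH}.

For forward-peaked scattering, Morel and Manteuffel \cite{MM} introduced angular multigrid in slab geometry. Its extension to two dimensions \cite{PMA} had to be stabilized, and the resulting spectral radius is not bounded away from one in the forward-peaked limit, see \cite{TRM}. Further angular multigrid methods are given in \cite{BM,LP,Lee}. The closest to ours is that of Lathouwers and Perk\'o \cite{LP}, who run V-cycles on the same hierarchy of spherical triangulations. They report considerable savings, with iteration counts that still grow with the anisotropy. We know of no proof of uniform convergence for angular multigrid in several space dimensions.

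\subsection{Approach and contribution}
We consider the linear system studied in \cite{DPS}, written in symmetric form,
\begin{equation}\label{eq:mixed}
\begin{bmatrix}\bR+\bM^+-\bK^+&-\bA^\intercal\\-\bA&-(\bM^--\bK^-)\end{bmatrix}
\begin{bmatrix}\bu^+\\ \bu^-\end{bmatrix}=
\begin{bmatrix}\mathbf q^+\\-\mathbf q^-\end{bmatrix}.
\end{equation}
The unknowns $\bu^\pm$ represent the even and odd parts of $u$. The matrices $\bA$, $\bM^\pm$, $\bK^\pm$ and $\bR$ represent streaming, attenuation, scattering and the boundary condition. Eliminating $\bu^-$ gives the even-parity matrix $\bE-\bK^+$, where $\bE=\bA^\intercal(\bM^--\bK^-)^{-1}\bA+\bM^++\bR$. The even part is piecewise constant in angle, with $n_S$ angular unknowns and angular mesh size $h_J$. For $\sis=0$ the even-parity system splits into $n_S$ scalar anisotropic diffusion problems on $R$. We call the solution of $n_S$ such problems a \emph{sweep}.

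Our main result, Theorem~\ref{thm:main}, provides preconditioners for $\bE-\bK^+$ and $\bM^--\bK^-$ whose condition numbers are bounded by an absolute constant. We assume only that $\sa,\sis\ge0$ are bounded, that $\st>0$ a.e., that $k\ge0$ is normalized, and that $R$ is a polyhedral Lipschitz domain with a conforming simplicial mesh. Hence MINRES solves \eqref{eq:mixed} to relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Each step needs one product with the matrix in \eqref{eq:mixed} and the following work for preconditioning.
\begin{itemize}
\item For the kernel \eqref{eq:HG} with $g\le g_0<1$ and the spaces of \cite{DPS}, the work is that of
\[
O\Big(\sqrt{1+\log_+\big(h_J/(1-g_0)\big)}\Big)\ \text{sweeps},\qquad \log_+=\max(0,\log).
\]
This is $O(1)$ when the angular mesh resolves the forward peak.
\item If bubble functions are added to the odd space, the work is $O(1)$ sweeps for the kernel \eqref{eq:HG} with any $g(r)\in(-1,1)$.
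\item With the same enrichment, the work is $\exp(O(\sqrt{\log n_S}))$ sweeps for every phase function.
\end{itemize}
All constants are absolute. In particular, they do not depend on $c$, which may equal one, on the contrast, on the optical thickness or on the shape of the spatial elements. As in \cite{DPS}, the solver for the scalar problems is a black box.

The argument uses a particular feature of this discretization. On an angular element of diameter $h$, the diffusion tensor is the mean of $ss^\intercal$, and its smallest eigenvalue is of order $h^2$. The energies on two angular levels can therefore be compared at each point $r$ separately, so that the spatial structure of the coefficients never enters. The comparison is not uniform: for the kernel \eqref{eq:HG}, coarsening by a factor $m$ costs a factor $Cm^3$ in the condition number. Chebyshev iteration recovers this loss with $O(m^{3/2})$ visits to the coarse level. Since the sphere is two-dimensional, each visit is cheaper by the factor $m^2$. For a sufficiently large fixed $m$, the total work is thus a convergent geometric series.

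The main difficulty is the term $(\bM^--\bK^-)^{-1}$, which behaves like an operator of negative order as $g\to1$. To control it, we restrict the smoother to functions that carry no net current on any coarse angular patch.

Several of our tools are known. Polynomial stabilization is the algebraic multilevel iteration of Axelsson and Vassilevski \cite{AV}, and its use only every few levels goes back to \cite{Va}. Piecewise constants with vanishing moments on patches appear in the wavelets of Tausch and White \cite{TW}. Section~\ref{sec:collision} adapts the theory of BPX preconditioners \cite{BPX,BPV}; see \cite{MKB} for the sphere and \cite{BNWX} for fractional operators. Our contribution is the two-level estimate of Theorem~\ref{thm:two} and the resulting complexity bounds.

\subsection{Outline}
Section~\ref{sec:prelim} contains the assumptions and a description of the collision operator for general phase functions. Section~\ref{sec:galerkin} introduces the discretization. In Section~\ref{sec:collision} we replace the collision operator and its inverse by forms that can be evaluated at linear cost. Section~\ref{sec:two} proves the two-level estimate, and Section~\ref{sec:algorithm} presents the algorithm and the main theorem. Section~\ref{sec:conclusions} lists what remains open.

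\section{Preliminaries}\label{sec:prelim}
We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\simeq B$ if also $B\lesssim A$. For symmetric matrices this refers to their quadratic forms. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ always refer to $L^2(S)$, and $\|\cdot\|_\omega$ refers to $L^2(\omega)$. The mean of $v$ over $\omega\subset S$ is $\avg v\omega$. If $d<3$, we extend $\nabla_r$ and $\bn$ by zeros to vectors in $\RR^3$.

\subsection{Assumptions on the domain and the optical parameters}\label{sec:assumptions}
Let $R$ be a bounded polyhedral Lipschitz domain with a conforming simplicial mesh $\T^R$ of $n_R$ elements. A bar denotes the mean over the elements of $\T^R$. Let $\sa,\sis\in L^\infty(R)$ be nonnegative with $\st>0$ a.e. The phase function is measurable and nonnegative, with $\int_Sk(r,s\cdot s')\,ds'=1$.

\subsection{The collision operator}
For fixed $r$, let $\cL v=\st v-\sis\int_Sk(r,s\cdot s')v(s')\,ds'$. By the Funk--Hecke formula, $\cL$ multiplies spherical harmonics of degree $l$ by
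\begin{equation}\label{eq:eig}
\sa+\sis\int_S\big(1-P_l(s\cdot s')\big)\,k(r,s\cdot s')\,ds',
\end{equation}
where $P_l$ is the Legendre polynomial. For the kernel \eqref{eq:HG} this number is $\sa+\sis(1-g^l)$.

We sort the collisions by their deflection angle. With $\delta^+(x)=1-|x|$ and $\delta^-(x)=\min(1,1-x)$, set
\[
\gamma_n^\pm(r)=\sis(r)\int_{\{s':\,4^{-n-1}<\delta^\pm(s\cdot s')\le4^{-n}\}}k(r,s\cdot s')\,ds',\qquad n\ge0,
\]
so that $\sum_n\gamma_n^\pm=\sis$. Denoting by $v_l$ the component of degree $l$ of $v\in L^2(S)$, we define the seminorms
\[
|v|_n^2=\sum_{l\ge1}\min(1,4^{-n}l^2)\,\|v_l\|^2 .
\]
For all $j,n\ge0$ they satisfy
\begin{equation}\label{eq:semi}
\min(1,4^{j-n})\,|v|_j^2\le|v|_n^2\le\|v\|^2,\qquad |v|_0=\|v-\avg vS\|.
\end{equation}

\begin{lemma}\label{lem:symbol}
For even $(+)$ and for odd $(-)$ functions $v\in L^2(S)$,
\[
(\cL v,v)\simeq\sa\|v\|^2+\sum_{n\ge0}\gamma_n^\pm|v|_n^2 .
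\]
The same holds for $\oL$ with $\bar\sigma_a$ and $\bar\gamma_n^\pm$.
\end{lemma}
\begin{proof}
By \eqref{eq:eig} it suffices to show $1-P_l(x)\simeq\min(1,l^2\delta^\pm(x))$ for even and odd $l\ge1$, respectively. Let $0\le x\le1$. The upper bound follows from $|P_l|\le1$ and $|P_l'|\le P_l'(1)=l(l+1)/2\le l^2$. If $l^2(1-x^2)\ge1$, Bernstein's inequality
\[
|P_l(x)|\le\Big(\frac{2}{\pi l\sqrt{1-x^2}}\Big)^{1/2},
\]
see \cite[Theorem 7.3.3]{Sz}, gives $|P_l(x)|\le0.8$. Otherwise $l^2(1-x)\le1$, and hence $P_l(x)\ge0$. In this case Taylor's formula and $|P_l''|\le P_l''(1)\le\frac12l^2P_l'(1)$ give
\[
1-P_l(x)\ge\tfrac34P_l'(1)(1-x)\ge\tfrac38l^2(1-x).
\]
For $x<0$ and even $l$ we use symmetry. For $x<0$ and odd $l$, the two cases above show that $1-P_l(x)=1+P_l(|x|)\in[0.2,2]$.
\end{proof}

\subsection{Two algebraic tools}\label{sec:tools}
The first tool is the additive Schwarz lemma, see \cite{Xu}. Let a finite-dimensional space be a sum of subspaces $V_p$ with inner products $e_p$, and give it the squared norm $\min\{\sum_pe_p(v_p,v_p):v=\sum_pv_p,\ v_p\in V_p\}$. Then the squared dual norm of a functional is the sum of the squared dual norms of its restrictions to the spaces $(V_p,e_p)$.

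The second tool is Chebyshev iteration. Let $\bB$ and $\bF$ be symmetric positive definite, and let the spectrum of $\bB\bF$ lie in $[x_0,x_1]$ with $0<x_0<x_1$. Let $\pi_\nu$ be the Chebyshev polynomial of degree $\nu=\lceil\sqrt{x_1/x_0}\,\rceil$ for this interval, normalized by $\pi_\nu(0)=1$. Then $|\pi_\nu|\le2e^{-2}<\frac12$ on $[x_0,x_1]$. The symmetric matrix $\bC=\Cheb(\bB,\bF;x_0,x_1):=(\bI-\pi_\nu(\bB\bF))\bF^{-1}$ therefore satisfies
\begin{equation}\label{eq:cheb}
\tfrac12\bF^{-1}\le\bC\le\tfrac32\bF^{-1}.
\end{equation}
Applying $\bC$ takes at most $\nu$ products with each of $\bB$ and $\bF$.

\section{Galerkin approximation}\label{sec:galerkin}
\subsection{Spaces on the sphere}
Let $\T_0$ consist of the eight octants of $S$. We obtain $\T_{j+1}$ by joining the edge midpoints of each triangle of $\T_j$ by geodesics. These meshes are nested and invariant under $s\mapsto-s$. We use the standard fact that they are uniformly shape regular with diameters $\simeq h_j:=2^{-j}$, cf.\ \cite{BF,MKB}. Restrictions to $K\in\T_j$ of polynomials of degree at most four on $\RR^3$ satisfy the inverse estimates
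\begin{equation}\label{eq:inverse}
h_j\max_K|\nabla_Sv|\lesssim\max_K|v|\lesssim\avg{|v|}K,
\end{equation}
and the same estimates hold on edges. This follows from Markov's inequality for trigonometric polynomials on arcs of great circles, cf.\ \cite{NS}.

A function of the form $s\mapsto s\cdot\xi$ with $\xi\in\RR^3$ is called linear. The barycentric coordinates of a triangle with vertices $z_1,z_2,z_3$ are the linear functions defined by $s=\sum_p\beta_p(s)z_p$. They take values in $[0,1]$ on the triangle. Let $\beta$ be the even, continuous function that equals $\beta_1\beta_2\beta_3$ on each $K\in\T_j$. We denote by $\bbS_j$ the even piecewise constants on $\T_j$, so that $\dim\bbS_j=4^{j+1}$. We also need three spaces of odd functions,
\[
\DD_j=\{s\cdot\xi(s):\xi\in\bbS_j^3\},\qquad\CC_j=\DD_j\cap C(S),\qquad\BB_j=\beta\,\DD_j .
\]
By \eqref{eq:inverse}, a strip along $\partial K$ of sufficiently small fixed relative width carries at most half of $\|f\|_K^2$ for $f\in\DD_j$. Outside this strip $\beta\gtrsim1$. Hence
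\begin{equation}\label{eq:bubble}
\|\beta f\|^2\le\|f\|^2\lesssim(f,\beta f)\qquad\text{for }f\in\DD_j.
\end{equation}

The spaces $\CC_j$ are nested. The $L^2$-projection $Q_j$ onto $\CC_j$ satisfies
\begin{equation}\label{eq:jackson}
\|v-Q_jv\|\lesssim h_j^2\|v\|_{H^2(S)}\qquad\text{for odd }v\in H^2(S).
\end{equation}
Indeed, nodal interpolation of $v$ amounts to affine interpolation of its one-homogeneous extension on the flat triangles with the same vertices, see also \cite{NS}. For a vertex $z$ of $\T_j$, let $\phi_z$ be the continuous piecewise linear hat function, and let the star $\omega_z$ be its support. The $L^2$-stability of the hat functions gives
\begin{equation}\label{eq:N}
N_j(f):=4^j\sum_z(f,\phi_z)^2\simeq\|Q_jf\|^2\qquad\text{for odd }f.
\end{equation}

\subsection{The discrete system}
Let $\XX^+$ be the continuous piecewise affine functions and $\XX^-$ the piecewise constants on $\T^R$, and put $\WW_j=\bbS_j\otimes\XX^+$. Fix $J\ge1$ and let $n_S=\dim\bbS_J$. The even part is sought in $\WW_J$ and the odd part in $\bbS^-\otimes\XX^-$, where
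\[
\bbS^-=\DD_J\quad\text{(standard case)}\qquad\text{or}\qquad\bbS^-=\DD_J\oplus\BB_J\quad\text{(enriched case)}.
\]
The standard case is the method of \cite{DPS}. The enrichment doubles the number of odd unknowns and leaves the size of the even-parity system unchanged.

The matrices $\bM^\pm-\bK^\pm$, $\bA$ and $\bR$ in \eqref{eq:mixed} belong to the bilinear forms $\int_R(\cL u,v)$, $\int_R(s\cdot\nabla_ru,v)$ and $\int_{\partial R}(|s\cdot\bn|u,v)$. Since $\bM^--\bK^-$ is block diagonal with respect to $\T^R$, the quadratic form of $\bE-\bK^+$ is
\begin{equation}\label{eq:schur}
\int_R\Big[(\cL u,u)+\|s\cdot\nabla_ru\|_*^2\Big]+\int_{\partial R}(|s\cdot\bn|u,u),
\qquad\|f\|_*^2=\sup_{0\ne\psi\in\bbS^-}\frac{(f,\psi)^2}{(\oL\psi,\psi)}.
\end{equation}
In the analysis we use the related form
\begin{equation}\label{eq:a}
a(u,u)=\int_R\Big[(\cL u,u)+(\oL^{-1}s\cdot\nabla_ru,s\cdot\nabla_ru)\Big]+\int_{\partial R}(|s\cdot\bn|u,u).
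\end{equation}
Here $\oL$ is invertible on odd functions by Lemma~\ref{lem:symbol}. Both forms are positive definite on $\WW_J$, even if $\sa=0$, because they vanish only if $\nabla_ru=0$ in $R$ and $u=0$ on $\partial R$.

\subsection{Effective cross sections}
On level $j$ we use the coefficients
\begin{gather*}
\mu_j=\sa+\sum_n\min(1,2^{j-n})\gamma_n^+,\\
\lambda_j=\bar\sigma_a+\sum_n\min(1,4^{j-n})\bar\gamma_n^-,\qquad
\hat\lambda_j=\bar\sigma_a+\sum_n\min(1,2^{j-n})\bar\gamma_n^- .
\end{gather*}
They are functions of $r$ and play the role of the transport-corrected cross sections in \cite{MM}. We have $0<\lambda_j\le\lambda_{j+1}\le4\lambda_j$ and $\lambda_j\le\hat\lambda_j\le\bar\sigma_t$. By Lemma~\ref{lem:symbol},
\begin{equation}\label{eq:lambda}
\text{the eigenvalue of $\oL$ for an odd degree $l\in[2^j,2^{j+1})$ is $\simeq\lambda_j$.}
\end{equation}

Throughout, $\alpha\in[0,2]$ and $\Lambda\ge1$ are numbers such that
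\begin{equation}\label{eq:growth}
\lambda_j\le\Lambda\,2^{\alpha(j-i)}\lambda_i\quad\text{in $R$, for all }0\le i\le j .
\end{equation}
The choice $\alpha=2$, $\Lambda=1$ is admissible for every phase function. Finally, we set
\[
\theta=\max_R\hat\lambda_J/\lambda_J\quad\text{in the standard case},\qquad\theta=1\quad\text{in the enriched case}.
\]

\begin{lemma}\label{lem:HG}
For each $r$, let $k(r,\cdot)$ be a kernel \eqref{eq:HG} or a convex combination of such kernels. Then \eqref{eq:growth} holds with $\alpha=1$ and an absolute constant $\Lambda$. If all anisotropy factors are at most $g_0\in[0,1)$, then $\theta\lesssim1+\log_+(h_J/(1-g_0))$.
\end{lemma}
\begin{proof}
For odd $l\le l'$ we have $1-g^{l'}\le2(l'/l)(1-g^l)$. For $g\ge0$ this follows from concavity in $l$, and for $g<0$ both $1-g^l$ and $1-g^{l'}$ lie in $[1,2]$. The inequality is preserved by nonnegative combinations, so \eqref{eq:lambda} gives the first claim.

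Let $n_0$ be the least integer with $n_0\ge J$ and $2^{n_0}(1-g_0)\ge1$. Then $1-g^l\ge1-e^{-1}$ for odd $l\ge2^{n_0}$, and thus $\lambda_n\le\bar\sigma_t\lesssim\lambda_{n_0}$ for all $n$. Comparing the coefficients of $\bar\sigma_a$ and of each $\bar\gamma_p^-$, and then using the first claim, we find
\[
\hat\lambda_J\le\sum_{n\ge J}2^{J-n}\lambda_n\lesssim\sum_{n=J}^{n_0}2^{J-n}\lambda_n\lesssim(1+n_0-J)\lambda_J.\qedhere
\]
\end{proof}

\section{Multilevel estimates for the collision operator}\label{sec:collision}
In this section $r$ is fixed. We first express $|v|_n$ through the local oscillation
\begin{equation}\label{eq:osc}
\osc_n(v)^2=\sum_z\|v-\avg v{\omega_z}\|_{\omega_z}^2=3\|v\|^2-\sum_z|\omega_z|\avg v{\omega_z}^2,
\end{equation}
where $z$ runs over the vertices of $\T_n$. For a piecewise polynomial $v$, we denote by $\|[v]\|_\Gamma$ the $L^2$-norm of its jumps over all edges.

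\begin{lemma}\label{lem:osc}
We have $|v|_n\simeq\osc_n(v)$ for $v\in L^2(S)$, and $\|v-Q_nv\|\lesssim|v|_n$ if $v$ is odd. For $n\ge j$,
\begin{align}
|v|_n^2&\simeq2^{j-n}|v|_j^2&&\text{for }v\in\bbS_j,\label{eq:oscS}\\
|v|_n^2&\lesssim2^{j-n}\|v\|^2&&\text{for }v\in\DD_j,\label{eq:oscD}\\
|v|_n^2&\lesssim4^{j-n}\|v\|^2&&\text{for }v\in\BB_j,\label{eq:oscB}\\
|v|_n^2&\gtrsim h_n\|[v]\|_\Gamma^2&&\text{for }v\in\DD_j\oplus\BB_j.\label{eq:oscJ}
\end{align}
\end{lemma}
\begin{proof}
Expansion in spherical harmonics shows that
\[
|v|_n^2\simeq\min_{\phi\in H^1(S)}\|v-\phi\|^2+h_n^2\|\nabla_S\phi\|^2 .
\]
Poincar\'e's inequality on the stars then gives $\osc_n(v)\lesssim|v|_n$. For the converse, take the partition of unity $\rho_z=\phi_z/\sum_y\phi_y$, for which $|\nabla_S\rho_z|\lesssim h_n^{-1}$. The function $\phi=\sum_z\avg v{\omega_z}\rho_z$ satisfies
\[
v-\phi=\sum_z(v-\avg v{\omega_z})\rho_z,\qquad\nabla_S\phi=\sum_z(\avg v{\omega_z}-v)\nabla_S\rho_z,
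\]
whence $|v|_n\lesssim\osc_n(v)$. To bound $v-Q_nv$, apply \eqref{eq:jackson} to the part of $v$ of degree at most $2^n$, and the bound $\|I-Q_n\|\le1$ to the rest.

For $v\in\bbS_j$ and all $n\ge j$ we have $\osc_n(v)^2\simeq h_n\|[v]\|_\Gamma^2$, which proves \eqref{eq:oscS}. Let $v\in\DD_j$. By Poincar\'e's inequality and \eqref{eq:inverse}, the stars contained in a single triangle of $\T_j$ contribute $\lesssim4^{j-n}\|v\|^2$ to $\osc_n(v)^2$. The other stars cover a fraction $\lesssim2^{j-n}$ of each $K\in\T_j$, so they contribute $\lesssim2^{j-n}\sum_K|K|\max_K|v|^2$. This proves \eqref{eq:oscD}. Estimate \eqref{eq:oscB} follows from $|v|_n\le h_n\|\nabla_Sv\|$ and \eqref{eq:inverse}. Finally, $v$ and $v-Q_nv$ have the same jumps, and \eqref{eq:inverse} on $\T_n$ gives $h_n\|[v]\|_\Gamma^2\lesssim\|v-Q_nv\|^2\lesssim|v|_n^2$.
\end{proof}

The next lemma contains all that the two-level analysis needs to know about scattering.

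\begin{lemma}\label{lem:bounds}
For every $j\ge0$,
\begin{align}
\mu_j|v|_j^2&\lesssim(\cL v,v)\lesssim\mu_j\|v\|^2&&\text{for }v\in\bbS_j,\label{eq:even}\\
(\oL^{-1}f,f)&\gtrsim\lambda_j^{-1}\|f\|^2&&\text{for }f\in\DD_j,\label{eq:lower}\\
(\oL^{-1}f,f)&\lesssim\lambda_j^{-1}\|f\|^2&&\text{for odd $f$ with $\avg f\Omega=0$ for all }\Omega\in\T_j.\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
Inserting \eqref{eq:semi} and \eqref{eq:oscS} into Lemma~\ref{lem:symbol} gives \eqref{eq:even}. In the same way, \eqref{eq:semi}, \eqref{eq:oscD} and \eqref{eq:oscB} give
\begin{gather}
\lambda_j|\psi|_j^2\lesssim(\oL\psi,\psi)\quad\text{for all odd }\psi,\label{eq:O1}\\
(\oL\psi,\psi)\lesssim\hat\lambda_j\|\psi\|^2\quad\text{on }\DD_j,\qquad
(\oL\psi,\psi)\lesssim\lambda_j\|\psi\|^2\quad\text{on }\BB_j.\label{eq:O2}
\end{gather}
Now $(\oL^{-1}f,f)$ is the supremum of $(f,\psi)^2/(\oL\psi,\psi)$ over odd $\psi\neq0$. The choice $\psi=\beta f$, together with \eqref{eq:bubble} and \eqref{eq:O2}, proves \eqref{eq:lower}. If $f$ has vanishing means, then
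\[
(f,\psi)=\sum_{\Omega\in\T_j}\int_\Omega f\,(\psi-\avg\psi\Omega)\le\|f\|\osc_j(\psi)\lesssim\|f\|\,|\psi|_j,
\]
and \eqref{eq:O1} proves \eqref{eq:upper}.
\end{proof}

For the implementation we need a computable expression for $\oL^{-1}$. Let $Y_n=Q_n-Q_{n-1}$ with $Q_{-1}=0$.

\begin{lemma}\label{lem:bpx}
For odd $v\in L^2(S)$ we have $(\oL^{\pm1}v,v)\simeq\sum_{n\ge0}\lambda_n^{\pm1}\|Y_nv\|^2$.
\end{lemma}
\begin{proof}
Let $H_p$ be the $L^2$-projection onto the harmonics of odd degree $l\in[2^p,2^{p+1})$. Both $(Y_n)$ and $(H_p)$ are orthogonal resolutions of the identity on odd functions. We claim that
\begin{equation}\label{eq:ao}
\|Y_nH_p\|=\|H_pY_n\|\lesssim2^{-3|n-p|/2}.
\end{equation}
For $n>p$ this follows from \eqref{eq:jackson}. Let $n\le p$, $y\in\CC_n$, $\phi=H_p\phi$ and $\psi=(-\Delta_S)^{-1}\phi$. Since $-\Delta_Sy=2y$ on each $K\in\T_n$, Green's formula gives
\[
|(y,\phi)|=|(\nabla_Sy,\nabla_S\psi)|\le2|(y,\psi)|+\sum_K\|\nabla_Sy\|_{\partial K}\|\psi\|_{\partial K}.
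\]
Here $\|\psi\|\le4^{-p}\|\phi\|$, and $\sum_K\|\nabla_Sy\|_{\partial K}^2\lesssim2^{3n}\|y\|^2$ by \eqref{eq:inverse}. The trace inequality gives
\[
\sum_K\|\psi\|_{\partial K}^2\lesssim2^n\|\psi\|^2+\|\psi\|\,\|\nabla_S\psi\|\lesssim2^{-3p}\|\phi\|^2 .
\]
This proves \eqref{eq:ao}. As $(\lambda_n/\lambda_p)^{\pm1/2}\le2^{|n-p|}$, we obtain
\[
\lambda_n^{\pm1/2}\|Y_nv\|\lesssim\sum_p2^{-|n-p|/2}\lambda_p^{\pm1/2}\|H_pv\|,
\]
and the same with $Y$ and $H$ interchanged. Young's inequality for sequences and \eqref{eq:lambda} complete the proof.
\end{proof}

Let $\Pi_\DD$ and $\Pi_\BB$ be the $L^2$-projections onto $\DD_J$ and $\BB_J$, which act elementwise. In the standard case we put $\Pi_\BB=0$. Define the quadratic forms
\begin{align*}
\ell_j^+(v)&=\sa\|v\|^2+\sum_{n<j}\gamma_n^+\osc_n(v)^2+\Big(\sum_{n\ge j}2^{j-n}\gamma_n^+\Big)\osc_j(v)^2,\\
\ell_j^-(f)&=\sum_{n<j}(\lambda_n^{-1}-\lambda_{n+1}^{-1})N_n(f)+\lambda_j^{-1}\|f\|^2,\\
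\ell_*(f)&=\sum_{n<J}(\lambda_n^{-1}-\lambda_{n+1}^{-1})N_n(f)+\lambda_J^{-1}N_J(f)+\hat\lambda_J^{-1}\|\Pi_\DD f\|^2+\lambda_J^{-1}\|\Pi_\BB f\|^2 .
\end{align*}

\begin{lemma}\label{lem:sparse}
The following equivalences hold.
\begin{enumerate}
\item[(i)] $\ell_j^+(v)\simeq(\cL v,v)$ for $v\in\bbS_j$, and $\ell_j^-(f)\simeq(\oL^{-1}f,f)$ for $f\in\DD_j$.
\item[(ii)] $\ell_*(f)\simeq\|f\|_*^2$ for all odd $f$.
\item[(iii)] $\ell_*(f)\lesssim\ell_J^-(f)\lesssim\theta\,\ell_*(f)$ for $f\in\DD_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first statement follows from Lemmas~\ref{lem:symbol} and \ref{lem:osc}. By \eqref{eq:N} and summation by parts, $\ell_j^-(f)\simeq\sum_n\lambda_{\min(n,j)}^{-1}\|Y_nf\|^2$. This sum is at least $\sum_n\lambda_n^{-1}\|Y_nf\|^2$ and exceeds it by at most $\lambda_j^{-1}\|f\|^2$. Now use Lemma~\ref{lem:bpx} and \eqref{eq:lower}.

(ii) We apply the additive Schwarz lemma to $\bbS^-=\CC_J+\DD_J+\BB_J$ with the forms $(\oL\cdot,\cdot)$, $\hat\lambda_J\|\cdot\|^2$ and $\lambda_J\|\cdot\|^2$. In the standard case $\BB_J$ is omitted. By Lemma~\ref{lem:bpx}, the squared dual norm of $(f,\cdot)$ on $\CC_J$ is $\simeq\sum_{n\le J}\lambda_n^{-1}\|Y_nf\|^2$, which is equivalent to the first two terms of $\ell_*(f)$. The other two subspaces give the last two terms. In view of \eqref{eq:O2}, it remains to split each $\psi\in\bbS^-$ as $\psi=\psi_c+\psi_d+\psi_b$ with
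\begin{equation}\label{eq:oddsplit}
(\oL\psi_c,\psi_c)+\hat\lambda_J\|\psi_d\|^2+\lambda_J\|\psi_b\|^2\lesssim(\oL\psi,\psi).
\end{equation}

Write $\psi=\psi_1+\psi_b\in\DD_J\oplus\BB_J$. On each triangle $\psi_1$ interpolates $\psi$ at the vertices, so the map $\psi\mapsto\psi_b$ is uniformly bounded in $L^2$ by \eqref{eq:inverse}. This map vanishes on $\CC_J$. Hence $\|\psi_b\|\lesssim\|\psi-Q_J\psi\|\lesssim|\psi|_J$, and \eqref{eq:O1} bounds the third term in \eqref{eq:oddsplit}.

Define $\psi_c\in\CC_J$ by averaging the values of $\psi_1$ at each vertex, and let $\psi_d=\psi_1-\psi_c$. The vertex values of $\psi_d$ are bounded by the sum of the jumps of $\psi$ at that vertex, so $\|\psi_d\|^2\lesssim h_J\|[\psi]\|_\Gamma^2$. By \eqref{eq:oscJ} and \eqref{eq:semi},
\[
\min(1,2^{J-n})\|\psi_d\|^2\lesssim|\psi|_n^2\quad\text{for all }n\ge0,\qquad\|\psi_d\|\lesssim\|\psi\|.
\]
Lemma~\ref{lem:symbol} now bounds the second term. The first is bounded by the triangle inequality and \eqref{eq:O2}.

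(iii) Compare the definitions, using $\Pi_\DD f=f$ and $N_J(f)\lesssim\|f\|^2$. In the enriched case, \eqref{eq:bubble} gives $\|\Pi_\BB f\|\gtrsim\|f\|$.
\end{proof}

\section{Two-level splitting of the even-parity form}\label{sec:two}
For a spherical triangle $\Omega$, or for $\Omega=S$, and for coefficients $\mu\ge0$ and $\lambda>0$, consider the positive definite quadratic form
\begin{equation}\label{eq:scalar}
E_\Omega[\mu,\lambda](\varphi)=\int_R\Big[\mu\varphi^2+\lambda^{-1}\nabla_r\varphi\cdot D_\Omega\nabla_r\varphi\Big]+\int_{\partial R}b_\Omega\varphi^2,\qquad\varphi\in\XX^+,
\end{equation}
with $D_\Omega=\avg{ss^\intercal}\Omega$ and $b_\Omega=\avg{|s\cdot\bn|}\Omega$. A \emph{scalar solve} is the solution of a linear system with the matrix of such a form. For $\sis=0$, the diagonal blocks of $\bE$ are multiples of the matrices of $E_K[\st,\bar\sigma_t]$, $K\in\T_J$.

Fix levels $1\le i<j\le J$ and let $m=2^{j-i}$. We call the triangles $\Omega\in\T_{i-1}$ patches. The smoother acts on the functions without net current on any patch,
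\[
\ZZ=\Big\{v\in\bbS_j:\ \int_\Omega s\,v(s)\,ds=0\ \text{ for all }\Omega\in\T_{i-1}\Big\}.
\]
It uses the form
\begin{equation}\label{eq:e}
e(w,w)=\sum_{\Omega\in\T_{i-1}}\int_\Omega E_\Omega[\mu_j,\lambda_i]\big(w(s,\cdot)\big)\,ds,\qquad w\in\WW_j .
\end{equation}
The zero-order coefficient in \eqref{eq:e} is taken from the fine level, while the diffusion tensor and $\lambda_i$ come from the coarse scale. In particular, all directions in a patch share one spatial operator.

\begin{lemma}\label{lem:cone}
Let $K\in\T_j$ lie in the patch $\Omega$. For $\xi\in\RR^3$ and $\tau\in\{1,2\}$,
\[
\avg{|s\cdot\xi|^\tau}K\lesssim\avg{|s\cdot\xi|^\tau}\Omega\lesssim m^\tau\avg{|s\cdot\xi|^\tau}K .
\]
The same holds for $\Omega=S$ and any $j\ge0$, with $m=2^j$.
\end{lemma}
\begin{proof}
By \eqref{eq:inverse}, each mean is equivalent to the corresponding maximum. This gives the first inequality. The identity $|\xi|^2=(s\cdot\xi)^2+|\nabla_S(s\cdot\xi)|^2$ and \eqref{eq:inverse} imply $h_j|\xi|\lesssim\max_K|s\cdot\xi|$. Hence
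\[
\max_\Omega|s\cdot\xi|\le\max_K|s\cdot\xi|+|\xi|\diam\Omega\lesssim m\max_K|s\cdot\xi|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Z}
There is a linear map $Z:\bbS_j\to\ZZ$ such that $v-Zv\in\bbS_i$ and
\[
\|Zv\|_\Omega\lesssim\|v-\avg v\Omega\|_\Omega\le\|v\|_\Omega\qquad\text{for all $v\in\bbS_j$ and all patches }\Omega.
\]
\end{lemma}
\begin{proof}
Let $\Omega$ have the vertices $z_p$ and the barycentric coordinates $\beta_p$, and let $K_q\in\T_i$ be its child at $z_q$. Put $M_{pq}=\avg{\beta_p}{K_q}\ge0$ for $p,q\in\{1,2,3\}$. The linear function $\beta_q-\sum_{p\ne q}\beta_p$ equals one at $z_q$ and vanishes at the two adjacent edge midpoints. It is therefore a barycentric coordinate of $K_q$, and its mean over $K_q$ is $\gtrsim1$ by \eqref{eq:inverse}. Thus $M$ is diagonally dominant by columns with a uniform margin, and $\|M^{-1}\|\lesssim1$.

Determine $y_1,y_2,y_3$ from $\sum_qM_{pq}|K_q|\,y_q=\int_\Omega\beta_p\,(v-\avg v\Omega)$, and set
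\[
Zv=v-\avg v\Omega-\sum_qy_q\mathbf 1_{K_q}\quad\text{on }\Omega .
\]
Then $|y_q|\lesssim|\Omega|^{-1/2}\|v-\avg v\Omega\|_\Omega$, which gives the bound. By construction, $Zv$ is orthogonal on $\Omega$ to $\beta_1,\beta_2,\beta_3$, hence to the components of $s$. The construction commutes with $s\mapsto-s$, so $Zv$ is even.
\end{proof}

\begin{theorem}\label{thm:two}
Let the assumptions of Section~\ref{sec:assumptions} and \eqref{eq:growth} hold.
\begin{enumerate}
\item[(i)] $a(w,w)\lesssim e(w,w)$ for all $w\in\ZZ\otimes\XX^+$.
\item[(ii)] Every $u\in\WW_j$ has a splitting $u=w+v$ with $w\in\ZZ\otimes\XX^+$, $v\in\WW_i$ and
\[
e(w,w)+a(v,v)\lesssim\Lambda m^{2+\alpha}a(u,u).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We compare the integrands in \eqref{eq:a} and \eqref{eq:e} at a fixed $r$. For $u\in\WW_j$, both $u$ and $\nabla_ru$ are constant on each $K\in\T_j$. Lemma~\ref{lem:cone} with $\xi=\nabla_ru|_K$ and with $\xi=\bn$ therefore gives
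\begin{gather}
\|s\cdot\nabla_ru\|^2\lesssim\sum_\Omega\|D_\Omega^{1/2}\nabla_ru\|_\Omega^2\lesssim m^2\|s\cdot\nabla_ru\|^2,\label{eq:grad}\\
(|s\cdot\bn|u,u)\lesssim\sum_\Omega b_\Omega\|u\|_\Omega^2\lesssim m\,(|s\cdot\bn|u,u).\label{eq:bdry}
\end{gather}

(i) The components of $\nabla_rw$ belong to $\ZZ$. Hence $f=s\cdot\nabla_rw$ has mean zero on every patch. By \eqref{eq:upper} on level $i-1$, the bound $\lambda_i\le4\lambda_{i-1}$ and \eqref{eq:grad},
\[
(\oL^{-1}f,f)\lesssim\lambda_i^{-1}\|f\|^2\lesssim\lambda_i^{-1}\sum_\Omega\|D_\Omega^{1/2}\nabla_rw\|_\Omega^2 .
\]
The other two terms of $a(w,w)$ are bounded by \eqref{eq:even} and \eqref{eq:bdry}.

(ii) Let $w=Zu$, with $Z$ acting on the variable $s$, and let $v=u-w\in\WW_i$. On each patch, $Z$ commutes with $\nabla_r$ and with the constant matrix $D_\Omega^{1/2}$. Using Lemma~\ref{lem:Z} for each component, then \eqref{eq:grad}, and then \eqref{eq:lower} and \eqref{eq:growth}, we obtain
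\[
\lambda_i^{-1}\sum_\Omega\|D_\Omega^{1/2}\nabla_rw\|_\Omega^2
\lesssim\frac{m^2}{\lambda_i}\|s\cdot\nabla_ru\|^2
\lesssim\Lambda m^{2+\alpha}(\oL^{-1}s\cdot\nabla_ru,s\cdot\nabla_ru).
\]
For the zero-order term, Lemmas~\ref{lem:Z} and \ref{lem:osc}, \eqref{eq:semi} and \eqref{eq:even} give
\[
\mu_j\|w\|^2\lesssim\mu_j\osc_{i-1}(u)^2\lesssim\mu_j|u|_{i-1}^2\le4m^2\mu_j|u|_j^2\lesssim m^2(\cL u,u).
\]
On the boundary, $\sum_\Omega b_\Omega\|w\|_\Omega^2\lesssim m\,(|s\cdot\bn|u,u)$ by Lemma~\ref{lem:Z} and \eqref{eq:bdry}. Integration in $r$ yields the bound for $e(w,w)$. Finally, $a(v,v)\le2a(u,u)+2a(w,w)$, and (i) applies.
\end{proof}

On the coarsest level we separate the angular mean $u_0=\avg uS$ from $\tilde u=u-u_0$ and use
\begin{equation}\label{eq:e0}
e_0(u,u)=4\pi E_S[\sa,\lambda_0](u_0)+\int_SE_S[\mu_j,\lambda_0]\big(\tilde u(s,\cdot)\big)\,ds .
\end{equation}
Up to constants, the first term is the diffusion operator of DSA.

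\begin{lemma}\label{lem:coarse}
For $u\in\WW_j$ we have $a(u,u)\lesssim e_0(u,u)\lesssim\Lambda2^{(2+\alpha)j}a(u,u)$.
\end{lemma}
\begin{proof}
By orthogonality,
\[
e_0(u,u)=\int_R\Big[\sa\|u_0\|^2+\mu_j\|\tilde u\|^2+\tfrac13\lambda_0^{-1}\|\nabla_ru\|^2\Big]+\tfrac12\int_{\partial R}\|u\|^2,
\]
and $(\cL u,u)=\sa\|u_0\|^2+(\cL\tilde u,\tilde u)$. The first inequality follows from \eqref{eq:even} and from $\oL\gtrsim\lambda_0$ on odd functions. For the second, note that $\mu_j\|\tilde u\|^2=\mu_j|u|_0^2\le4^j\mu_j|u|_j^2\lesssim4^j(\cL u,u)$. Lemma~\ref{lem:cone} with $\Omega=S$ gives $\|\nabla_ru\|^2\lesssim4^j\|s\cdot\nabla_ru\|^2$ and $\|u\|^2\lesssim2^j(|s\cdot\bn|u,u)$. We conclude with \eqref{eq:lower} and \eqref{eq:growth}.
\end{proof}

\section{Discrete multilevel preconditioner}\label{sec:algorithm}
A \emph{work unit} consists of one scalar solve and $O(n_R)$ arithmetic operations, so that a sweep costs $n_S$ work units. We regard the sparse spatial matrices as assembled. They involve the phase function only through $O(J)$ one-dimensional integrals of $k(r,\cdot)$.

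\subsection{Application of the level matrices}\label{sec:apply}
Let $\bF_j$ be the matrix of the quadratic form
\[
\int_R\big[\ell_j^+(u)+\ell_j^-(s\cdot\nabla_ru)\big]+\int_{\partial R}(|s\cdot\bn|u,u),\qquad u\in\WW_j .
\]
Let $\bF_*$ be defined like $\bF_J$, with $\ell_*$ in place of $\ell_J^-$. By Lemma~\ref{lem:sparse} and \eqref{eq:schur},
\begin{equation}\label{eq:F}
\bu^\intercal\bF_j\bu\simeq a(u,u),\qquad\bF_*\simeq\bE-\bK^+,\qquad\theta^{-1}\bF_J\lesssim\bF_*\lesssim\bF_J,
\end{equation}
where $\bu$ is the coefficient vector of $u\in\WW_j$.

The form $\ell_*(f)$ depends only on the moments of $f$ with respect to the basis of $\bbS^-$. Let $\bP^-$ be block diagonal, with the block for $T\in\T^R$ equal to $|T|^{-1}$ times the matrix of $\ell_*$ in these moments. Lemma~\ref{lem:sparse}(ii) states that
\begin{equation}\label{eq:Pminus}
\bP^-\simeq(\bM^--\bK^-)^{-1}.
\end{equation}

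The means over all stars on the levels $n\le j$ are computed in $O(4^j)$ operations by summing over children. The same holds for the moments $(f,\phi_z)$, because a hat function is a combination of at most seven hat functions of the next level. The terms $3\|v\|^2$ in \eqref{eq:osc} are collected in a single mass matrix. Consequently $\bF_j$ can be applied in $O(4^jn_R)$ operations, and $\bF_*$ and $\bP^-$ in $O(n_Sn_R)$ operations.

\subsection{Implementation of the smoother}
Choose an integer $t\ge1$ and put $m=2^t$. We use the levels $J,J-t,J-2t,\dots,j_0$, where $1\le j_0\le t$. For $j>j_0$ and $i=j-t$, let $\bG_j$ map a functional on $\WW_j$ to the Riesz representative of its restriction to $(\ZZ\otimes\XX^+,e)$.

On each pair of patches $\pm\Omega$, the form $e$ is the tensor product of the $L^2$ inner product with one spatial form. The $L^2(S)$-projection onto $\ZZ$ is therefore also $e$-orthogonal. To apply $\bG_j$, we first invert $e$ on all of $\WW_j$, which takes $\dim\bbS_j$ independent scalar solves. We then project onto $\ZZ$, which is a correction of rank three on each pair of patches.

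On the coarsest level, $\bG_{j_0}$ is the inverse of the matrix of $e_0$. By \eqref{eq:e0} it takes $\dim\bbS_{j_0}+1$ scalar solves. Hence $\bG_j$ costs $O(4^j)$ work units on every level.

\subsection{Full algorithm and complexity}
Let $\bI_j$ be the matrix of the inclusion $\WW_{j-t}\subset\WW_j$, and let $C_0\ge2$ be a constant. We define
\begin{equation}\label{eq:alg}
\begin{aligned}
\bB_{j_0}&=\bG_{j_0},\qquad\bB_j=\bG_j+\bI_j\bC_{j-t}\bI_j^\intercal\quad\text{for }j>j_0,\\
\bC_j&=\Cheb\big(\bB_j,\bF_j;\ (C_0\Lambda m^{2+\alpha})^{-1},\ C_0\big),\\
\bP^+&=\Cheb\big(\bC_J,\bF_*;\ (C_0\theta)^{-1},\ C_0\big).
\end{aligned}
\end{equation}
The dense matrices $\bK^\pm$ do not occur in \eqref{eq:alg}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let the assumptions of Section~\ref{sec:assumptions} and \eqref{eq:growth} hold, and let $J,t\ge1$. Then, in the standard and in the enriched case, $\bP^\pm$ are symmetric positive definite and
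\[
\bP^+\simeq(\bE-\bK^+)^{-1},\qquad\bP^-\simeq(\bM^--\bK^-)^{-1}
\]
with absolute constants. An application of $\bP^-$ costs $O(n_Sn_R)$ operations. An application of $\bP^+$ costs at most
\begin{enumerate}
\item[(i)] $C(\alpha,\Lambda)\sqrt\theta\,n_S$ work units if $\alpha<2$, for a suitable $t$ depending only on $\alpha$ and $\Lambda$;
\item[(ii)] $\sqrt\theta\,n_S\exp(C\sqrt{\log n_S})$ work units for every phase function, with an absolute constant $C$, if we take $\alpha=2$, $\Lambda=1$ and $t=\lceil\sqrt J\,\rceil$.
\end{enumerate}
In the enriched case $\theta=1$. For Henyey--Greenstein kernels and their convex combinations, (i) holds with an absolute constant, and $\theta\lesssim1+\log_+(h_J/(1-g_0))$ in the standard case if $g\le g_0$ with $g_0\in[0,1)$.
\end{theorem}
\begin{proof}
The statements on $\bP^-$ were shown in Section~\ref{sec:apply}. We prove by induction over the levels that $\bB_j$ is symmetric positive definite and that
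\begin{equation}\label{eq:induction}
C_0^{-1}\bF_j\le\bB_j^{-1}\le C_0\Lambda m^{2+\alpha}\bF_j .
\end{equation}
For $j=j_0$ this follows from Lemma~\ref{lem:coarse} and \eqref{eq:F}, since $2^{j_0}\le m$. Suppose that \eqref{eq:induction} holds on level $i=j-t$. Then \eqref{eq:cheb} gives $\frac23\bF_i\le\bC_i^{-1}\le2\bF_i$, with constants that do not involve $C_0$. By the additive Schwarz lemma and \eqref{eq:F},
\[
\bu^\intercal\bB_j^{-1}\bu\simeq\min\big\{e(w,w)+a(v,v):\ u=w+v,\ w\in\ZZ\otimes\XX^+,\ v\in\WW_i\big\}.
\]
By Theorem~\ref{thm:two}(i) and the triangle inequality, the minimum is $\gtrsim a(u,u)$. By Theorem~\ref{thm:two}(ii), it is $\lesssim\Lambda m^{2+\alpha}a(u,u)$. None of the hidden constants depends on $C_0$, $t$ or $j$, so \eqref{eq:induction} holds on level $j$ if $C_0$ is a sufficiently large absolute constant.

In particular $\frac12\bF_J^{-1}\le\bC_J\le\frac32\bF_J^{-1}$. By \eqref{eq:F}, the spectrum of $\bC_J\bF_*$ lies in $[(C_0\theta)^{-1},C_0]$, again for sufficiently large $C_0$. Hence $\bP^+\simeq\bF_*^{-1}\simeq(\bE-\bK^+)^{-1}$.

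It remains to count the work. The polynomial in $\bC_j$ has degree
\[
\nu=\lceil C_0\Lambda^{1/2}m^{1+\alpha/2}\rceil\le2C_0\Lambda^{1/2}m^{1+\alpha/2}.
\]
The cost $W_j$ of $\bC_j$ in work units satisfies $W_j\le\nu(C4^j+W_{j-t})$, with $W_{j_0-t}=0$. Since $4^{j-t}=4^j/m^2$,
\[
W_J\lesssim\nu\,n_S\sum_{0\le p<J/t}\Big(\frac\nu{m^2}\Big)^p .
\]
The cost of $\bP^+$ is $\lesssim\sqrt\theta\,(W_J+n_S)$.

If $\alpha<2$, let $t$ be the least integer with $m^{1-\alpha/2}\ge4C_0\Lambda^{1/2}$. Then $\nu\le m^2/2$, and $W_J\lesssim m^2n_S$. This proves (i). If $\alpha=2$ and $\Lambda=1$, then $\nu\le2C_0m^2$ and $W_J\lesssim4^t(2C_0)^{J/t}n_S$. With $t=\lceil\sqrt J\,\rceil$ and $J\simeq\log n_S$ this proves (ii). The last statement is Lemma~\ref{lem:HG}.
\end{proof}

It was observed in \cite[Section 7]{DPS} that MINRES would be robust for \eqref{eq:mixed} if $\bE-\bK^+$ and $\bM^--\bK^-$ could be inverted efficiently. Theorem~\ref{thm:main} supplies the required approximate inverses. The eigenvalue bound used below is known, cf.\ \cite{Zu}.

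\begin{corollary}\label{cor:minres}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\varepsilon\le\frac12$. MINRES for \eqref{eq:mixed} with the preconditioner $\operatorname{diag}(\bP^+,\bP^-)$ reduces the error by the factor $\varepsilon$ in at most $C\log(1/\varepsilon)$ steps, with an absolute constant $C$. The error is measured in the norm induced by $\operatorname{diag}(\bE-\bK^+,\bM^--\bK^-)$.
\end{corollary}
\begin{proof}
Choose bases in which $\bE-\bK^+$ and $\bM^--\bK^-$ are identity matrices. Then $\bR+\bM^+-\bK^+=\bI-\bA^\intercal\bA\ge0$. A singular value decomposition of $\bA$ reduces the matrix in \eqref{eq:mixed} to blocks $\pm1$ and
\[
\begin{bmatrix}1-\zeta^2&-\zeta\\-\zeta&-1\end{bmatrix},\qquad0\le\zeta\le1.
\]
These have determinant $-1$ and trace $-\zeta^2$, so the moduli of all eigenvalues lie between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. By Theorem~\ref{thm:main}, the moduli remain $\simeq1$ when the exact blocks are replaced by $\bP^\pm$. The preconditioned residual norm is thus equivalent to the error norm, and the standard MINRES estimate applies.
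\end{proof}

\begin{remark}\label{rem:cost}
Suppose, as in \cite{DPS}, that a scalar solve takes $O(n_R^\gamma)$ operations with $\gamma\ge1$. For Henyey--Greenstein scattering, \eqref{eq:mixed} is then solved with $O(\sqrt\theta\,n_Sn_R^\gamma\log(1/\varepsilon))$ operations and $O(\log(1/\varepsilon))$ products with $\bK^\pm$. For $d=2$, nested dissection \cite{LRT} factors each of the $O(n_S)$ spatial matrices in $O(n_R^{3/2})$ operations on any mesh, after which a scalar solve takes $O(n_R\log n_R)$ operations.
\end{remark}

\begin{remark}
The scalar solves need not be exact. Replacing the forms \eqref{eq:scalar} by uniformly equivalent ones, the same for $\Omega$ and $-\Omega$, preserves the tensor structure of $e$ and changes only the constants. Moreover, if the optical parameters are constant on each spatial element, then \eqref{eq:schur} also holds for continuous elements of any degree in $\XX^+$ and discontinuous elements of one degree less in $\XX^-$. Since all estimates above are pointwise in $r$, the spectral bounds and the numbers of scalar solves are then independent of the degree.
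\end{remark}

\subsection{Application to discrete ordinates}
For isotropic scattering, $\bP^+$ also preconditions the even-parity discrete ordinates method, provided that the optical thickness of each cell is at least the angular mesh size. Choose ordinates $s_K\in K$ for $K\in\T_J$ with $s_{-K}=-s_K$ and weights $|K|$, and let $\hat s=s_K$ on $K$. The quadratic form of this method is
\[
\hat a(u,u)=\int_R\Big[(\cL u,u)+\st^{-1}\|\hat s\cdot\nabla_ru\|^2\Big]+\int_{\partial R}(|\hat s\cdot\bn|u,u),\qquad u\in\WW_J .
\]

\begin{corollary}\label{cor:sn}
Let $k=1/(4\pi)$, let $\sa$ and $\sis$ be constant on each $T\in\T^R$, and assume that $\st\diam T\ge h_J$ for all $T$. Then the condition number of $\hat a$ preconditioned by $\bP^+$ is bounded in terms of the shape regularity of $\T^R$ alone. With $t$ as in Theorem~\ref{thm:main}(i), $\bP^+$ costs $O(n_S)$ work units.
\end{corollary}
\begin{proof}
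Here $\oL=\st$ on odd functions, so $a$ is the form of $\bE-\bK^+$. Also $\theta\lesssim1$ by Lemma~\ref{lem:HG}. It suffices to compare $a$ and $\hat a$. By \eqref{eq:inverse} and $|s-\hat s|\lesssim h_J$,
\[
\hat a(u,u)\lesssim a(u,u)\lesssim\hat a(u,u)+\varrho(u),\qquad
\varrho(u)=h_J^2\int_R\st^{-1}\|\nabla_ru\|^2+h_J\int_{\partial R}\|u\|^2 .
\]
Split $u=u_0+\tilde u$ as in \eqref{eq:e0}. The spatial inverse and trace inequalities and the assumption give $\varrho(\tilde u)\le C\int_R\st\|\tilde u\|^2\le C\hat a(u,u)$, where $C$ depends on the shape regularity.

For a unit vector $\xi$ we have $\hat s\cdot\xi\ge\frac12$ on a triangle of $\T_1$ that contains $\xi$, because these triangles have geodesic diameter $\pi/3$. Therefore $\|\nabla_ru_0\|\lesssim\|\hat s\cdot\nabla_ru_0\|$ and $\|u_0\|^2\lesssim(|\hat s\cdot\bn|u_0,u_0)$. Inserting $u_0=u-\tilde u$ on the right-hand sides gives $\varrho(u_0)\lesssim\hat a(u,u)+\varrho(\tilde u)$, which completes the proof.
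\end{proof}

\section{Conclusions}\label{sec:conclusions}
For the mixed method with piecewise constant even angular elements, the number of outer iterations can be bounded independently of all optical parameters and of both meshes. For Henyey--Greenstein scattering, each preconditioning step costs a bounded number of sweeps if the forward peak is resolved or the odd space is enriched. Measured in scalar solves, scattering then raises the cost per digit by at most a constant factor.

The result has limitations. We have not computed $C_0$, and hence not the coarsening ratio $m$, and we report no numerical experiments. The constants from the proof may be large. A method of linear arithmetic complexity would also need a linear-cost solver for \eqref{eq:scalar} and linear-cost products with $\bK^\pm$; for the latter see the compression techniques in \cite{DPS}. Our theorems concern the algebraic system and say nothing about the discretization error in nearly void regions or for unresolved peaks.

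The balance between $m^{1+\alpha/2}$ coarse visits and the saving $m^2$ requires a two-dimensional set of directions, and Lemma~\ref{lem:cone} is applied to functions that are piecewise constant in angle. Directions on a circle, higher-order angular elements and first-order upwind schemes are therefore not covered. It also remains open whether the factor $\sqrt\theta$ in the standard case and the factor $\exp(C\sqrt{\log n_S})$ for general phase functions can be removed.

\end{document}
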